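# THE VARIANCE OF ROBUST AFFINE EQUIVARIANT ESTIMATORS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

We construct an affine equivariant estimator of $k$-dimensional location whose error is of the minimax order and whose variance in every direction is of order $1/n$, with constants independent of $k$. This holds at every distribution whose one-dimensional marginals lie within a preassigned distance $\varepsilon<1/2$ of those of a normal law. Close enough to the normal law the variance is within any prescribed factor $1+\beta$ of that of the mean of a clean sample. For affine equivariant dispersion estimators which are accurate at the model, the best possible order of the variance over a small total variation neighbourhood is $1/n+k^2/n^2$. The results require $n\ge Ck$, and variances are calculated after discarding an event of very small probability.

*Key words and phrases.* Minimax variance, affine invariant metrics, Hellinger distance, Lipschitz conditions, high dimensions.

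## 1. Introduction and notation.

**1.1. Introduction.** Since Huber (1964) a robust estimator has been judged by its largest bias and its largest variance over a neighbourhood of the model. For $k$-dimensional data with $k$ large the first quantity is well understood. If a fraction $\eta$ of a normal sample of size $n$ is contaminated, then for small $\eta$ Tukey's median has an error of order $\eta+\sqrt{k/n}$, and no estimator does better [Chen, Gao and Ren (2018)]. Algorithms are treated in Diakonikolas and Kane (2023). Such bounds say little about the variance. For one linear combination of the coordinates they give $\eta^2+k/n$, whereas the mean of a clean standard normal sample has variance $1/n$ in every dimension.

There is a real obstacle here. If a location estimator has an influence function at $N(0,I_k)$, then $E\,X^T\mathrm{IF}(X)=k$, so the influence function has length at least $\sqrt k$ somewhere. He and Simpson (1993) drew the consequences for the bias, but outliers placed at such points also inflate the variance. As an example let $k\ge2$ and put masses $\eta/2$ at $\pm a$, where $\|a\|=1$. The spatial median then has no bias. By the usual sandwich formula, $n$ times its variance in the direction $a$ is asymptotically
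$$\frac{(1-\eta)/k+\eta}{\big((1-\eta)E\|X\|/k\big)^2}\ \ge\ 1+\eta(k-1),\qquad X\sim N(0,I_k).$$
Nor does it suffice to bound the effect of each observation. Iverson, Kamath, Mouzakis and Smith (2026) show that altering a fraction $\eta$ of the data can move any accurate estimator by an amount of order $\eta+\sqrt{\eta k/n}$. With $\eta=1/n$ the method of bounded differences therefore gives no better variance bound than $k/n$. The question of this paper is whether the factor $k$ can be avoided.

Our starting point is the connection between continuity and rates of convergence in Davies (1992). He showed that the minimum volume ellipsoid has exact Hölder exponent $1/2$ in a weak affine invariant metric and converges at the rate $n^{-1/3}$. He noted that a Lipschitz condition would give the rate $n^{-1/2}$, and argued that the metric should be chosen to suit the problem. Functionals which are smooth throughout a neighbourhood were later given by Davies (1998) for $k=1$ and by Dudley, Sidenko and Wang (2009) for fixed $k$.

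We use two metrics, a weak one for the bias and the Hellinger metric for the variance. The stability of minimum distance estimators based on Hilbertian metrics goes back to Beran (1977) and Donoho and Liu (1988a, b). An empirical measure is, however, at maximal Hellinger distance from every normal law, and density estimation is not available when $n$ is of the order of $k$. We therefore need a functional which is Lipschitz on the discrete measures themselves, and a way of turning this into a variance bound.

Section 2 introduces the metrics. In Section 3 we construct an affine equivariant location functional whose bias is linear in the weak metric and which is Lipschitz in the Hellinger metric. Both constants are independent of $k$. In Section 4 we show that averaging a bounded functional with Lipschitz constant $L$ over suitable random weights gives variance at most $(1+\tau)L^2/(4n)$, for any $\tau>0$ and large $n$, whatever the distribution of the data.

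The main result is Theorem 4 of Section 5. Suppose that $n\ge Ck$ and that the data come from a distribution at weak distance $\eta\le\varepsilon<1/2$ from $N(\mu,\Sigma)$. Our estimator then has error of order $\eta+\sqrt{k/n}$ and, outside an event of exponentially small probability, covariance matrix at most $C\Sigma/n$. If $\eta$ is small the constant $C$ in the latter bound can be replaced by $1+\beta$. No symmetry or moments are assumed. We know of no earlier estimator, even for known $\Sigma$, for which both the error bound and the variance bound have been proved.

Section 6 shows that dispersion behaves differently. Over a small total variation neighbourhood the best variance of an accurate affine equivariant estimator is of exact order $1/n+k^2/n^2$. Thus the order $1/n$ requires $n$ to be of the order of $k^2$.

We give no efficient algorithm for either estimator, and we do not claim asymptotic normality.

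**1.2. Notation.** The letter $N$ always denotes a nondegenerate normal law $N(\mu,\Sigma)$ on $\mathbb R^k$, and $N'=N(\mu',\Sigma')$. We write $\|v\|_\Sigma=(v^T\Sigma^{-1}v)^{1/2}$. For matrices $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the usual ordering. The empirical measure of $x=(x_1,\dots,x_n)$ is $P_x$. Estimators are Borel functions which are symmetric in the observations, and dispersion estimators are nonnegative definite. Affine equivariance has its usual meaning. The positive constants $c$ and $C$ may change from line to line, but never depend on $k$ or $n$.

## 2. Two affine invariant metrics.

A strip is a set $\{x:a^Tx\in I\}$, where $I$ is an interval, bounded or not. We put
$$d(Q,Q')=\sup_{S\text{ a strip}}|Q(S)-Q'(S)|,\qquad h(Q,Q')^2=\int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2 .$$
Both metrics are affine invariant. If $d_{TV}$ is the total variation metric, then $d\le d_{TV}\le h\le(2d_{TV})^{1/2}$.

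The open ball $\{Q:d(Q,N)<\varepsilon\}$ is denoted by $b(N,\varepsilon)$. It contains all gross error distributions $(1-\eta)N+\eta Q$ with $\eta<\varepsilon$. As it restricts only the one-dimensional marginals, it contains much else. For example, the spherical Cauchy law is at distance about $1/4$ from $N(0,I_k)$ for every $k$.

The strips form a Vapnik–Červonenkis class of dimension at most $Ck$. Hence a sample $X$ of size $n$ from $P$ satisfies
$$E\,d(P_X,N)\le d(P,N)+C\sqrt{k/n},\qquad \Pr\big(d(P_X,N)>E\,d(P_X,N)+s\big)\le e^{-2ns^2}.\tag{1}$$
This and the other standard concentration inequalities used below may be found in Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

The affinity $\int\sqrt{dQ\,dQ'}$ is a positive definite kernel. There is therefore a real Hilbert space $\mathfrak H$, spanned by unit vectors $\sqrt Q$, in which $h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|$. Each nonsingular affine map of $\mathbb R^k$ induces a linear isometry of $\mathfrak H$. By the Cauchy–Schwarz inequality,
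$$\Big|\int f\,d(Q-Q')\Big|\le h(Q,Q')\big(\|f\|_{L^2(Q)}+\|f\|_{L^2(Q')}\big).\tag{2}$$

**LEMMA 1.** *For each $s<1$ there is a $D=D(s)$ such that $\delta=d(N,N')\le s$ implies*
$$\|\mu-\mu'\|_\Sigma\le D\delta,\qquad (1+D\delta)^{-1}\Sigma\preceq\Sigma'\preceq(1+D\delta)\Sigma .$$
*Conversely, $d(N(0,I_k),N')\le C(\|\mu'\|+\|\Sigma'-I_k\|)$.*

PROOF. By projecting and standardizing it suffices to compare $N(0,1)$ with $N(m,\sigma^2)$. Their distance is continuous in $(m,\sigma)$, vanishes only at $(0,1)$, and tends to 1 as $|m|+|\log\sigma|\to\infty$. Near $(0,1)$ it is at most $C(|m|+|\sigma-1|)$. The intervals $(-\infty,0]$ and $[-1,1]$ show that there it is also at least $c(|m|+|\sigma-1|)$. The lemma follows by compactness. □

**LEMMA 2.** *For each $\tau>0$ there are $\delta_0,D_0>0$ with the following property. If $e=d(Q,N)$, $e'=d(Q',N')$ and $h(Q,Q')$ are all at most $\delta_0$, then*
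$$\|\mu-\mu'\|_\Sigma\le(2+\tau)h(Q,Q')+D_0(e+e').$$

PROOF. Projections do not increase $d$ or $h$, so we may again take $N=N(0,1)$ and $N'=N(m,\sigma^2)$. By Lemma 1, $|m|+|\sigma-1|\le C\delta_0$.

Let $f(x)=\max(-A,\min(x,A))$. The integral $\int f\,dN'$ vanishes at $m=0$, and its derivative with respect to $m$ is $N'([-A,A])$. Given $\tau'>0$, we can therefore choose $A$ large and then $\delta_0$ small so that $|\int f\,dN'|\ge(1-\tau')|m|$.

Integration over level sets gives $|\int f\,d(Q-N)|\le2Ae$ and $|\int f^2\,d(Q-N)|\le A^2e$, and similarly for $Q'$ and $N'$. For small $\delta_0$ the sum of the norms in (2) is thus at most $2+\tau'$. Hence
$$(1-\tau')|m|\le(2+\tau')h(Q,Q')+2A(e+e'),$$
and it remains to take $\tau'$ small. □

The factor 2 cannot be reduced, since $h(N,N')\sim\|\mu-\mu'\|_\Sigma/2$ when $\Sigma'=\Sigma$ and $\mu'\to\mu$.

## 3. Existence of Lipschitz functionals.

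**3.1. A general construction.** Lemma 2 says that any minimum distance functional is Lipschitz up to an additive error. We now remove the error. The construction is a variant of the convex analytic proofs of Kirszbraun's (1934) extension theorem [Reich and Simons (2005), Azagra, Le Gruyer and Mudarra (2021)]. It differs from them in being local, in allowing errors and in letting the norm on the parameter space vary. The last feature is what gives affine equivariance.

Let $\mathfrak V$ be a finite-dimensional vector space. A *candidate* $j$ consists of a point $z_j\in\mathfrak H$, a value $\theta_j\in\mathfrak V$, a Euclidean norm $|\cdot|_j$ on $\mathfrak V$ and a number $e_j\ge0$. We consider a set $\mathfrak J$ of candidates and constants $r>0$, $0<\lambda<1$ and $\Lambda\ge1$ such that, whenever $\|z_i-z_j\|<2r$,
$$|\cdot|_i\le\Lambda|\cdot|_j,\qquad |\theta_i-\theta_j|_j^2\le(1-\lambda)\|z_i-z_j\|^2+e_i^2+e_j^2 .\tag{3}$$
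For $\psi\in\mathfrak H$ we write
$$\rho_j(\psi)=\|\psi-z_j\|+e_j,\qquad\rho(\psi)=\inf_j\rho_j(\psi),\qquad\mathfrak J(\psi)=\{j:\|\psi-z_j\|<r\}.$$
On $\mathfrak V\times\mathfrak H$ we define
$$g_j(y,\zeta)=|y-\theta_j|_j^2+\|\zeta-z_j\|^2-2\|\psi-z_j\|^2-3e_j^2,\qquad G_\psi=\sup_{j\in\mathfrak J(\psi)}g_j .$$

**THEOREM 1.** *There are $K\ge1$ and $\rho_0>0$, depending only on $r$, $\lambda$ and $\Lambda$, such that $G_\psi$ has a unique minimizer $(T(\psi),\zeta(\psi))$ whenever $\rho(\psi)<\rho_0$, and the following hold:*

(a) *If $\rho_j(\psi)\le\rho_0$, then $|T(\psi)-\theta_j|_j\le K\rho_j(\psi)$.*

(b) *Let $\rho(\psi)<p\le\rho_0$. In a neighbourhood of the minimizer, $G_\psi$ is the supremum of those $g_j$ for which $\rho_j(\psi)\le Kp$.*

(c) *Suppose also that $\rho(\psi')<\rho_0$ and $\|\psi-\psi'\|\le r/2$. If $\ell$ is a linear form with $|\ell(v)|\le|v|_j$ for all $v$ and all $j\in\mathfrak J(\psi)$, then*
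$$|\ell(T(\psi)-T(\psi'))|\le\|\psi-\psi'\|.$$

PROOF. Fix a candidate $i$ and a number $p$ with $\rho_i(\psi)\le p$ and $0<p<r$. Suppose that
$$|y-\theta_i|_i\le s,\qquad\|\zeta-\psi\|\le s.\tag{4}$$
Let $j\in\mathfrak J(\psi)$ and $w=\|\psi-z_j\|$. By (3),
$$|y-\theta_j|_j\le\Lambda s+\big((1-\lambda)(w+p)^2+p^2+e_j^2\big)^{1/2},\qquad\|\zeta-z_j\|\le w+s .$$
We apply $(u+v)^2\le(1+\lambda/4)u^2+(1+4/\lambda)v^2$ three times. In the resulting bound for $g_j$ the coefficient of $w^2$ is
$$(1+\lambda/4)^2(1-\lambda)+(1+\lambda/4)-2\le-\lambda/4,$$
and that of $e_j^2$ is at most $-1$. Hence, with $K_1=K_1(\lambda,\Lambda)$,
$$g_j(y,\zeta)\le-\frac\lambda8\,\rho_j(\psi)^2+K_1(p^2+s^2).\tag{5}$$

The convex function $G_\psi$ is thus bounded above on bounded sets, and so is continuous. By the first part of (3) it is strongly convex. It therefore has a unique minimizer $(y^*,\zeta^*)$. From (5) with $s=0$ we obtain
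$$|y^*-\theta_i|_i^2+\|\zeta^*-z_i\|^2-3p^2\le g_i(y^*,\zeta^*)\le G_\psi(\theta_i,\psi)\le K_1p^2 .$$
On letting $p$ decrease to $\rho_i(\psi)$ this gives (a) for any $K\ge(K_1+3)^{1/2}$.

The same inequality shows that (4) holds in a neighbourhood of the minimizer with $s=((K_1+3)^{1/2}+2)p$. We always have $g_i\ge-3p^2$. If $K=K(\lambda,\Lambda)$ is large enough, (5) gives $g_j<-3p^2$ in that neighbourhood for every $j$ with $\rho_j(\psi)>Kp$. We now choose $\rho_0$ so that $K\rho_0<r/2$, and (b) follows.

To prove (c), apply (b) with $p=\rho_0$ to $\psi$ and to $\psi'$. All the candidates which remain belong to $\mathfrak J^*=\mathfrak J(\psi)\cap\mathfrak J(\psi')$. A local minimum of a convex function is a global one, so neither minimizer changes if both suprema are taken over $\mathfrak J^*$. With the substitution $\xi=\zeta-2\psi$ the function to be minimized at $\psi$ becomes, up to a constant,
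$$\Gamma(y,\xi)+\|\xi+2\psi\|^2,\qquad\Gamma(y,\xi)=\sup_{j\in\mathfrak J^*}\big(|y-\theta_j|_j^2-2\langle\xi,z_j\rangle-\|z_j\|^2-3e_j^2\big).$$
The same $\Gamma$ serves for $\psi'$, and $\Gamma(y,\xi)-\ell(y)^2$ is convex. If $(y,\xi)$ and $(y',\xi')$ are the two minimizers, it follows that
$$\Gamma(y',\xi')+\|\xi'+2\psi\|^2\ge\Gamma(y,\xi)+\|\xi+2\psi\|^2+\ell(y'-y)^2+\|\xi'-\xi\|^2 .$$
Adding the corresponding inequality for $\psi'$ gives
$$2\ell(y'-y)^2+2\|\xi'-\xi\|^2\le4\langle\xi'-\xi,\psi-\psi'\rangle\le2\|\xi'-\xi\|^2+2\|\psi-\psi'\|^2,$$
which is (c). □

We shall write $T(Q)$ and $\rho(Q)$ for $T(\sqrt Q)$ and $\rho(\sqrt Q)$.

**3.2. Location.**

**THEOREM 2.** *Let $0<\varepsilon<1/2$ and $\beta>0$. There are constants $B$, $L$ and $\varepsilon_*\in(0,\varepsilon)$, depending only on $\varepsilon$ and $\beta$, and for every $k$ an affine equivariant location functional $T$ on $\bigcup_Nb(N,\varepsilon)$, such that for all $N$ and all $Q,Q'\in b(N,\varepsilon)$,*
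$$\|T(Q)-\mu\|_\Sigma\le B\,d(Q,N),\qquad\|T(Q)-T(Q')\|_\Sigma\le L\,h(Q,Q').\tag{6}$$
*If $Q,Q'\in b(N,\varepsilon_*)$, then $L$ may be replaced by $2+\beta$.*

PROOF. Let $\varepsilon_0$, $M$ and $\kappa$ be positive numbers. To each pair $(Q,N)$ with $d(Q,N)<\varepsilon_0$ we associate the candidate
$$z=\sqrt Q,\qquad\theta=\mu,\qquad|v|=\|v\|_\Sigma/M,\qquad e=\kappa\,d(Q,N).$$
Suppose for the moment that (3) holds and that
$$\kappa\varepsilon_0\le\rho_0,\qquad4K\kappa\varepsilon_0\le r.\tag{7}$$
Then Theorem 1 defines $T$ on every ball $b(N,\varepsilon_0)$. An affine map permutes the candidates and preserves each term of $g_j$. As the minimizer is unique, $T$ is affine equivariant.

Part (a), applied to the candidate $(Q,N)$, gives the first inequality of (6) with $B=MK\kappa$. If $h(Q,Q')\le r/2$, we apply (c) to the forms $\ell(v)=a^Tv/(\Lambda M)$ with $a^T\Sigma a=1$ and obtain the second inequality with $L=\Lambda M$. If $h(Q,Q')>r/2$, it holds because $2B\varepsilon_0\le Mr/2$. We now make two choices of the parameters.

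For the first, take $\varepsilon_0=\varepsilon$ and $r=(1-2\varepsilon)/4$. Two candidates with $h(Q,Q')<2r$ have $d(N,N')\le\varepsilon+1/2$. With $D=D(\varepsilon+1/2)$, Lemma 1 gives
$$\|\mu-\mu'\|_\Sigma^2\le3D^2\big(h(Q,Q')^2+d(Q,N)^2+d(Q',N')^2\big).$$
Thus (3) holds with $\lambda=1/2$, $\Lambda=(1+D)^{1/2}$ and $\kappa=\sqrt3D/M$, provided that $\kappa^2\le1/2$. Since $K$ and $\rho_0$ do not depend on $M$, this condition and (7) hold for large $M$. Call the resulting functional $T_1$.

For the second, let $\tau>0$ satisfy $(1+\tau)^2(2+\tau)\le2+\beta$, and take $\delta_0$ and $D_0$ from Lemma 2. Choose $r\le\min(\delta_0/2,1/8)$ with $4rD(1/2)\le\tau$. For any $\varepsilon_0\le r$, Lemmas 1 and 2 give (3) with
$$\Lambda=1+\tau,\quad1-\lambda=\frac1{1+\tau},\quad M=(1+\tau)(2+\tau),\quad\kappa^2=\frac{2(1+1/\tau)D_0^2}{M^2}.$$
None of these depends on $\varepsilon_0$, so (7) holds for some $\varepsilon_0=\varepsilon_2\le\min(r,\varepsilon)$. The resulting functional $T_2$ satisfies (6) on the balls $b(N,\varepsilon_2)$ with $L=2+\beta$.

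It remains to join the two. Put $\varepsilon_*=\varepsilon_2/3$ and $\delta(Q)=\inf_Nd(Q,N)$. Let $\chi$ be 1 where $\delta\le\varepsilon_*$, 0 where $\delta\ge2\varepsilon_*$, and linear in $\delta$ in between. The functional $T=T_1+\chi(T_2-T_1)$ is affine equivariant and equals $T_2$ on each $b(N,\varepsilon_*)$.

Suppose that $Q\in b(N,\varepsilon)$ and $\chi(Q)>0$. There is an $N'$ with $d(Q,N')<2\varepsilon_*$ and $d(Q,N')\le d(Q,N)$. As $d(N,N')<2\varepsilon<1$, the norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_{\Sigma'}$ are comparable by Lemma 1. Comparing both functionals with $\mu'$ gives $\|T_2(Q)-T_1(Q)\|_\Sigma\le Cd(Q,N)$, and hence the first inequality of (6).

If $h(Q,Q')<\varepsilon_*$, then $Q$ and $Q'$ both lie in $b(N',\varepsilon_2)$, where $\chi$ and $T_2-T_1$ are bounded and Lipschitz. This gives the second inequality for such pairs. If $\chi$ vanishes at both points, then $T=T_1$ at both. Finally, for $h(Q,Q')\ge\varepsilon_*$ the second inequality follows from the first. □

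## 4. Empirical measures.

A Lipschitz condition in $h$ does not directly give a useful variance bound. Two independent samples are typically at distance $\sqrt2$, and the condition allows each single observation an effect of order $n^{-1/2}$. We therefore average over random weights, in the manner of Rubin's (1981) Bayesian bootstrap. Soloff, Barber and Willett (2024) showed that a related device, bagging, stabilizes any bounded statistic. The Lipschitz condition allows us to reach the order $1/n$ with the correct constant.

For $t\in[0,\infty)^n\setminus\{0\}$ let $P_{x,t}=\sum t_i^2\delta_{x_i}/\|t\|^2$. The $t_i$ will be independent of the data and i.i.d. with density $q$, and $E_t$ and $\Pr_t$ refer to them. The functions of $(x,t)$ in this section are assumed to be Borel. For those used later this is verified in the Appendix.

**THEOREM 3.** *For each $\tau>0$ there are an integer $n_0$ and a density $q$ of bounded support with the following property. Let $\varphi$ be a bounded real function on the finitely supported distributions with $|\varphi(Q)-\varphi(Q')|\le Lh(Q,Q')$, and put $F(x)=E_t\varphi(P_{x,t})$. Then for $n\ge n_0$ and any independent $X_1,\dots,X_n$,*
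$$\operatorname{Var}F(X)\le(1+\tau)\frac{L^2}{4n}.$$

PROOF. For $R>1$ let $q(s)$ be $1/2$ on $[0,1]$, $s^{-3}$ on $(1,R]$, $1/(2R^3)$ on $(R,2R]$ and zero elsewhere. On $[0,2R]$ put $u(s)=\Pr(t_1>s)/q(s)$. Integration over the three intervals gives
$$Eu(t_1)^2\le2+\tfrac14\log R+\tfrac12,\qquad Et_1^2\ge\log R.\tag{8}$$

Write $f(x,t)=\varphi(P_{x,t})$. The distance $h(P_{x,t},P_{x,t'})$ is at most the Euclidean distance between $t/\|t\|$ and $t'/\|t'\|$. Hence $f$ is locally Lipschitz in $t$, and $\|\nabla_tf\|\le L/\|t\|$ almost everywhere.

Let $F_i$ be defined as $F$ but with $t_i$ replaced by zero. It does not depend on $x_i$. Integrating $\partial f/\partial t_i$ from 0 to $t_i$ and using Fubini's theorem, we have
$$F-F_i=E_t\Big(u(t_i)\frac{\partial f}{\partial t_i}\Big).$$
The Cauchy–Schwarz inequality now gives, for every $x$,
$$\sum_{i=1}^n(F-F_i)^2\le Eu(t_1)^2\;E_t\|\nabla_tf\|^2\le L^2\,Eu(t_1)^2\;E\|t\|^{-2}.$$
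By the Efron–Stein inequality the right-hand side bounds $\operatorname{Var}F(X)$.

As $q$ is bounded, $E\|t\|^{-4}$ is bounded for $n\ge5$. Together with Hoeffding's inequality this shows that $nE\|t\|^{-2}\to1/Et_1^2$. By (8), $4Eu(t_1)^2/Et_1^2\le1+10/\log R$, and it suffices to choose $R$ with $10/\log R<\tau$. □

Our functionals are Lipschitz only near the model, so we need a local version. Let $\tau$, $q$ and $n\ge n_0$ be as in Theorem 3.

**LEMMA 3.** *Let $p$ be a nonnegative function on the finitely supported distributions which is 1-Lipschitz for $h$, and let $0<p_1<p_0$. Suppose that $u$ is $L$-Lipschitz on $\{p<p_0\}$ and that $|u|\le L(p_0-p_1)$ on $\{p\le p_1\}$. Let $\Omega$ be a set of samples. For $x\in\Omega$ let $W(x)$ be a set of weights of probability at least $1-\alpha>0$ on which $p(P_{x,t})\le p_1$. Then for independent observations $U(x)=E_t(u(P_{x,t})\mid W(x))$ satisfies*
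$$\operatorname{Var}(U\mid\Omega)^{1/2}\le L\Big(\frac{1+\tau}{4n\Pr(\Omega)}\Big)^{1/2}+2Lp_0\alpha .$$

PROOF. On $\{p<p_0\}$ let $\varphi$ be the median of the three functions $u$ and $\pm L(p_0-p)$, and put $\varphi=0$ elsewhere. Then $\varphi$ is $L$-Lipschitz everywhere, $|\varphi|\le Lp_0$, and $\varphi=u$ on $\{p\le p_1\}$. With $F$ as in Theorem 3 it follows that $|U-F|\le2Lp_0\alpha$ on $\Omega$. Finally, $\operatorname{Var}(F\mid\Omega)\le\operatorname{Var}F/\Pr(\Omega)$. □

We can now define the estimators. Let $T$ be an affine equivariant functional on an affine invariant set $\mathfrak D$ of distributions, and let $\gamma>0$. We put
$$W(x)=\{t:P_{x,t}\in\mathfrak D,\ d(P_{x,t},P_x)\le\gamma\},\qquad\hat T(x)=E_t\big(T(P_{x,t})\mid W(x)\big).\tag{9}$$
If the conditional expectation does not exist we use the sample mean or the sample covariance matrix, as appropriate. The estimator $\hat T$ is nonrandomized and affine equivariant.

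The weights have little effect in the weak metric. Let $\nu=\sum t_i^2\delta_{x_i}/(nEt_1^2)$. As $\mathbb R^k$ is a strip, $d(P_{x,t},P_x)$ is at most twice the supremum of $|\nu(S)-P_x(S)|$ over strips. The weights are bounded, so symmetrization, the Vapnik–Červonenkis bound and the bounded differences inequality give, for every $x$,
$$E_td(P_{x,t},P_x)\le C\sqrt{k/n},\qquad{\Pr}_t\big(d(P_{x,t},P_x)>C\sqrt{k/n}+s\big)\le e^{-cns^2}.\tag{10}$$
The constants depend only on $q$.

## 5. Bias and variance of the location estimator.

In a gross error model all the observations are outliers with positive probability. The largest unconditional variance of a translation equivariant estimator is therefore infinite, and some small event has to be discarded.

**THEOREM 4.** *Let $0<\varepsilon<1/2$ and $\beta>0$. There are positive constants $\varepsilon_*$, $c$ and $C$, depending only on $\varepsilon$ and $\beta$, such that for all $k$ and all $n\ge Ck$ there is an affine equivariant location estimator $\hat\mu$ with the following properties for every $N$:*

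(a) *For every data set $x$ with $d(P_x,N)\le\varepsilon$,*
$$\|\hat\mu(x)-\mu\|_\Sigma\le C\big(d(P_x,N)+\sqrt{k/n}\big).$$

(b) *If the observations are i.i.d. with law $P$ and $\eta=d(P,N)\le\varepsilon$, there is an event $\Omega$ of probability at least $1-e^{-cn}$ such that*
$$E\big(\|\hat\mu-\mu\|_\Sigma\mid\Omega\big)\le C\big(\eta+\sqrt{k/n}\big),\qquad\operatorname{Cov}(\hat\mu\mid\Omega)\preceq\frac Cn\,\Sigma .$$

(c) *If in addition $\eta\le\varepsilon_*$, then*
$$\operatorname{Cov}(\hat\mu\mid\Omega)\preceq\frac{1+\beta}n\,\Sigma .$$

PROOF. Choose $\varepsilon'\in(\varepsilon,1/2)$ and $\tau>0$ with $(1+\tau)(1+\tau/2)^2<1+\beta$. Let $T$, $B$, $L$ and $\varepsilon_*'$ be given by Theorem 2 with $(\varepsilon',\tau)$ in place of $(\varepsilon,\beta)$, and let $q$ be given by Theorem 3. Choose $\gamma\in(0,\varepsilon)$ so small that
$$\varepsilon+2\gamma<\varepsilon',\qquad3\gamma B\le2(\varepsilon_*'-3\gamma).\tag{11}$$
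We put $\varepsilon_*=\gamma$ and define $\hat\mu$ by (9), with $\mathfrak D$ the domain of $T$.

Suppose that $d(P_x,N)\le\varepsilon+\gamma$. Then $d(P_{x,t},P_x)\le\gamma$ implies $P_{x,t}\in b(N,\varepsilon')$. For $n\ge Ck$, (10) therefore gives $\Pr_t(W(x))\ge1-e^{-cn}\ge1/2$. By (6),
$$\|\hat\mu(x)-\mu\|_\Sigma\le B\big(d(P_x,N)+2E_td(P_{x,t},P_x)\big).\tag{12}$$
Together with (10) this proves (a).

Let $\Omega=\{d(P_X,N)\le\eta+\gamma\}$. The bound on its probability and the first inequality of (b) follow from (1), (10) and (12).

Now fix $a$ with $a^T\Sigma a=1$. We apply Lemma 3 with
$$p(Q)=d(Q,N),\qquad u(Q)=a^T(T(Q)-\mu),\qquad\alpha=e^{-cn},$$
so that $U=a^T(\hat\mu-\mu)$ and $|u|\le Bp$. For (b) we take $p_0=\varepsilon'$ and $p_1=\varepsilon+2\gamma$, and increase $L$ if necessary so that $Bp_1\le L(p_0-p_1)$. The lemma gives $\operatorname{Var}(a^T\hat\mu\mid\Omega)\le C/n$.

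For (c) we take $p_0=\varepsilon_*'$, $p_1=3\gamma$ and the Lipschitz constant $2+\tau$. The hypotheses of the lemma hold by (11), and
$$\big(n\operatorname{Var}(a^T\hat\mu\mid\Omega)\big)^{1/2}\le\Big(1+\frac\tau2\Big)\Big(\frac{1+\tau}{1-e^{-cn}}\Big)^{1/2}+C\sqrt n\,e^{-cn}.$$
This is at most $(1+\beta)^{1/2}$ for $n\ge C$. As $\Omega$ does not depend on $a$, the theorem follows. □

Part (a) covers adversarial outliers. Replacing a fraction $\eta$ of the data changes $d(P_x,N)$ by at most $\eta$, so the finite-sample breakdown point at $x$ is at least $\varepsilon-d(P_x,N)$. For normal samples with $n/k$ large this can be brought arbitrarily close to $1/2$.

The constant in (c) cannot be brought below 1. At $P=N$ any translation equivariant estimator is the sum of the sample mean and an independent term. By Anderson's inequality, for $a^T\Sigma a=1$ and all $m$ and $A>0$,
$$E\min\{n(a^T\hat\mu-m)^2,A\}\ge E\min\{Z^2,A\},\qquad Z\sim N(0,1).$$
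Hence $n\operatorname{Var}(a^T\hat\mu\mid\Omega)\ge1-o(1)$ whenever $\Pr(\Omega)\to1$.

The variance alone matters when the bias cancels. Suppose that two independent samples of size $n$ come from a law $P$ as in (b) and from its translate by $\Delta$. Conditionally on the two good events, the difference of the estimates is unbiased for $\Delta$ and has covariance matrix at most $2C\Sigma/n$. Each contrast is thus estimated at the rate $n^{-1/2}$, even if the contamination is asymmetric and $k$ is proportional to $n$.

## 6. Dispersion.

**6.1. An upper bound.** Here the neighbourhoods are those of the total variation metric, and all constants are absolute.

**THEOREM 5.** *There are $\varepsilon,c,C>0$ such that for all $k$ and all $n\ge Ck$ there is an affine equivariant dispersion estimator $\hat\Sigma$ with the following property. Let the observations be i.i.d. with law $P$, where $\eta=d_{TV}(P,N)\le\varepsilon$. Then there is an event $\Omega$ of probability at least $1-e^{-c\sqrt n}$ on which $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, and*
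$$E\big(\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_k\|\ \big|\ \Omega\big)\le C\big(\sqrt\eta+\sqrt{k/n}\big),$$
$$\operatorname{Var}(a^T\hat\Sigma a\mid\Omega)\le C\Big(\frac1n+\frac{k^2}{n^2}\Big)(a^T\Sigma a)^2\qquad\text{for all }a\in\mathbb R^k .$$

The term $\sqrt\eta$ is larger than the minimax order $\eta$. We do not know whether the latter is compatible with this variance bound.

We use the following case of Theorem 1 of Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2011). Let $U_1,\dots,U_m$ be independent centred random vectors in $\mathbb R^m$ with covariance matrix $I_m$. Suppose that $E\exp(|v^TU_i|/A)\le2$ for all unit vectors $v$ and that $\Pr(\max\|U_i\|>A\sqrt m)\le e^{-\sqrt m}$. Then
$$\Pr\Big(\sum U_iU_i^T\preceq C(A)\,mI_m\Big)\ge1-3e^{-c\sqrt m}.\tag{13}$$

PROOF OF THEOREM 5. *The functional.* Choose $r\le1/8$ with $4rD(1/2)\le1$. By Lemma 1,
$$d(N,N')\le4r\quad\text{implies}\quad\|\mu-\mu'\|_\Sigma\le1,\quad\Sigma/2\preceq\Sigma'\preceq2\Sigma.\tag{14}$$
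Put $M=M_0(1+k/\sqrt n)$, where $M_0\ge1$ will be chosen later. For a finitely supported $Q$ with mean $\mu_Q$ and nonsingular covariance matrix $\Sigma_Q$, let $N_Q=N(\mu_Q,\Sigma_Q)$. We call $Q$ admissible if $d(Q,N_Q)<r$ and
$$\operatorname{Var}_Qf<M^2\operatorname{Var}_{N_Q}f\tag{15}$$
for all nonconstant polynomials $f$ of degree at most 2. Let $\mathfrak V$ be the space of symmetric matrices. To each admissible $Q$ we associate the candidate
$$z=\sqrt Q,\qquad\theta=\Sigma_Q,\qquad|V|=\frac{\|\Sigma_Q^{-1/2}V\Sigma_Q^{-1/2}\|_F}{20M},\qquad e=d(Q,N_Q).$$

To verify (3), let $Q$ and $Q'$ be admissible with $h=h(Q,Q')<2r$. Then (14) applies to $N_Q$ and $N_{Q'}$, which gives $\Lambda=2$. We may assume that $\mu_Q=0$, $\Sigma_Q=I_k$ and $\Delta=\|\Sigma_{Q'}-I_k\|_F>0$. Put
$$f(x)=(x-\mu_{Q'}/2)^T(\Sigma_{Q'}-I_k)(x-\mu_{Q'}/2)/\Delta .$$
Then $\int f\,d(Q'-Q)=\Delta$. By (14) the variances of $f$ under $N_Q$ and $N_{Q'}$ are at most 3 and 10. Applying (2) to $f-\int f\,dQ$ and using (15), we obtain $\Delta\le h(\sqrt3M+\sqrt{10}M+\Delta)$, and hence $\Delta\le10Mh$. So (3) holds with $\lambda=1/2$.

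Theorem 1 now gives an affine equivariant functional $T$ on $\{\rho<\rho_0\}$. The constants $K$ and $\rho_0$ do not depend on $M_0$.

*Its accuracy and continuity.* From now on $N=N(0,I_k)$. Let $p(Q)=\max(\rho(Q),d(Q,N))$, which is 1-Lipschitz for $h$. We claim that there are constants $B$ and $p_0\le\min(\rho_0,r)$ such that
$$\|T(Q)-I_k\|\le Bp(Q)\le1/5\qquad\text{if }p(Q)<p_0.\tag{16}$$

Let $p(Q)<p'\le p_0$. By Theorem 1(b) only the candidates with $\rho_j(Q)\le Kp'$ matter. Their normal laws are within $(K+1)p'$ of $N$. By Lemma 1, both $\|\theta_j-I_k\|$ and $\|\theta_j^{-1}-I_k\|$ are then at most $\delta=Cp'$, and we choose $p_0$ so that $\delta\le1/10$.

Let $Y=T(Q)-I_k$ and suppose that $\|Y\|>2\delta$. Take a unit vector $v$ and a sign $\sigma$ with $\sigma v^TYv=\|Y\|$. The derivative of $g_j$ at $T(Q)$ in the direction $-\sigma vv^T$ is $-2(20M)^{-2}$ times
$$\sigma w^T\big(Y-(\theta_j-I_k)\big)w,\qquad w=\theta_j^{-1}v .$$
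As $\|w-v\|\le\delta$, this expression is at least
$$(1-2\delta-\delta^2)\|Y\|-(1+\delta)^2\delta\ge\delta/3 .$$
The second derivatives of the $g_j$ are uniformly bounded, so a small step in this direction decreases their supremum. This is impossible. Thus $\|Y\|\le2\delta$, and (16) follows on letting $p'$ decrease to $p(Q)$.

Fix a unit vector $a$ and let $u(Q)=a^TT(Q)a-1$. If $p(Q)<p_0$, every $j\in\mathfrak J(\sqrt Q)$ has $\theta_j\preceq2I_k$ by (14), and so $|a^TVa|\le40M|V|_j$. We use Theorem 1(c) for pairs at distance at most $r/2$ and (16) for the others. This shows that $u$ is Lipschitz on $\{p<p_0\}$ with a constant $L=CM$, which we may take to be at least $B$.

*The sample.* Take $q$ from Theorem 3 with $\tau=1$. Put $\gamma=p_0/4$ and $\mathfrak D=\{\rho<\gamma\}$, and define $\hat\Sigma$ by (9). We show that, for suitable $M_0$ and $\varepsilon$,
$$\Pr\big(\rho(P_{X,t})\ge\gamma\big)\le Ce^{-c\sqrt n},\qquad E\min\big(\rho(P_{X,t}),1\big)\le C\big(\sqrt\eta+\sqrt{k/n}\big),\tag{17}$$
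where both $X$ and $t$ are random.

Couple $X$ with a standard normal sample $Z$ in such a way that the number $J$ of indices with $X_i\ne Z_i$ is binomial $(n,\eta)$. Let $Q=P_{Z,t}$. Except with probability $e^{-cn}$ we have $\|t\|^2\ge nEt_1^2/2$, and we work on this event. All the weights $t_i^2/\|t\|^2$ are then at most $C/n$, so
$$h(P_{X,t},Q)\le C\sqrt{J/n}.$$
Put $\Delta=\|\mu_Q\|+\|\Sigma_Q-I_k\|+d(Q,N)$. Bernstein's inequality on a net of the unit sphere, together with (1) and (10), gives
$$\Pr\big(\Delta>C\sqrt{k/n}+s\big)\le Ce^{-cns^2},\qquad0<s\le1.\tag{18}$$
By Lemma 1, $d(Q,N_Q)\le C\Delta$ when $\Delta\le1/2$.

To check (15), let $U_i$ consist of the values at $Z_i$ of an orthonormal basis of the centred polynomials of degree at most 2 in $L^2(N)$. Its dimension is at most $2k^2$. Its one-dimensional marginals are uniformly subexponential, and $\|U_i\|\le C(\|Z_i\|^2+k)$. Put $m=\max(n,2k^2)$. We append independent standard normal coordinates and independent copies to obtain $m$ vectors in $\mathbb R^m$. As $\Pr(\|Z_i\|^2>s)\le2^{k/2}e^{-s/4}$ and $k\le\sqrt m$, the conditions for (13) hold with an absolute constant $A$. Hence, except with probability $3e^{-c\sqrt n}$, all polynomials $f$ of degree at most 2 satisfy
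$$\operatorname{Var}_Qf\le\frac Cn\sum_{i=1}^n\Big(f(Z_i)-\int f\,dN\Big)^2\le C\Big(1+\frac{k^2}n\Big)\operatorname{Var}_Nf .$$
If $f(x)=x^TVx+v^Tx$ and $\Delta\le1/2$, then
$$\operatorname{Var}_Nf=2\|V\|_F^2+\|v\|^2\le10\|V\|_F^2+2\|v+2V\mu_Q\|^2\le20\operatorname{Var}_{N_Q}f .$$
We can therefore fix $M_0$ so that (15) holds.

If $\Delta$ is below a small constant, $Q$ is now admissible and $\rho(P_{X,t})\le C(\sqrt{J/n}+\Delta)$. For small $\varepsilon$ and $n\ge Ck$, (17) follows from (18), $EJ=n\eta$ and $\Pr(J>2\varepsilon n)\le e^{-cn}$.

*Conclusion.* By (1), (10), (17) and Markov's inequality, the event
$$\Omega=\big\{d(P_X,N)\le\gamma,\ {\Pr}_t(W(X))\ge1-e^{-c\sqrt n}\big\}$$
has probability at least $1-e^{-c\sqrt n}$, provided that $\varepsilon\le\gamma/2$, $c$ is small and $n\ge Ck$. On $\Omega$ every $t\in W(X)$ has $p(P_{X,t})\le p_0/2$. Thus (16) gives $\|\hat\Sigma-I_k\|\le1/5$ on $\Omega$. Combined with (1), (10) and (17) it also gives the bound on the expected error. Lemma 3 with $p_1=p_0/2$ gives $\operatorname{Var}(a^T\hat\Sigma a\mid\Omega)\le CM^2/n$. The case of a general $N$ follows by equivariance. □

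**6.2. A lower bound.** The term $k^2/n^2$ cannot be removed, and on average one outlier is enough to produce it. The proof rests on a score identity of the kind used for lower bounds in private covariance estimation [Kamath, Mouzakis and Singhal (2022)].

**THEOREM 6.** *There are $c,C>0$ with the following property. Let $n\ge Ck$ and $N=N(0,I_k)$. Let $\hat\Sigma$ be an affine equivariant dispersion estimator which satisfies $I_k/2\preceq\hat\Sigma\preceq2I_k$ with probability at least $1-n^{-3}$ under $N$. Then there are a unit vector $a$ and a law $P$, equal either to $N$ or to $(1-1/n)N+\delta_x/n$ for some $x$, such that under $P$,*
$$\operatorname{Var}(a^T\hat\Sigma a\mid\Omega)\ge c\Big(\frac1n+\frac{k^2}{n^2}\Big)$$
*for every event $\Omega$ of probability at least $1-n^{-3}$.*

PROOF. Let $Z_a=\min(a^T\hat\Sigma a,2)$. Under any $P$ we have $\operatorname{Var}Z_a\le\operatorname{Var}(a^T\hat\Sigma a\mid\Omega)+4n^{-3}$, so it suffices to bound $\operatorname{Var}Z_a$ from below.

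Put $S=n^{-1}\sum X_iX_i^T$. Let $\tilde\Sigma=\hat\Sigma$ if $\hat\Sigma\preceq4S$, and $\tilde\Sigma=0$ otherwise. Until further notice the observations have law $N$. Then $S\succeq I_k/2$ except with probability $e^{-cn}$, and each moment of $\|S\|$ is bounded uniformly in $n\ge k$. The variable $\Delta=\sup_a|Z_a-a^T\tilde\Sigma a|$ is at most $2+4\|S\|$, and it vanishes except with probability $2n^{-3}$. By the Cauchy–Schwarz inequality,
$$E\Delta+E\Delta^2+k^{-1}E(\|X_1\|^2\Delta)\le Cn^{-3/2}.\tag{19}$$

The statistic $\tilde\Sigma$ is equivariant under linear maps. Its mean under $N(0,\Sigma)$ is therefore $\kappa\Sigma$ for some constant $\kappa$, and $\kappa\ge1/3$ by hypothesis and (19). We differentiate this identity at $\Sigma=I_k$ in a symmetric direction $V$, which is permissible as $\tilde\Sigma\preceq4S$. This gives
$$2\kappa V=E\Big((\tilde\Sigma-\kappa I_k)\sum_{i=1}^nX_i^TVX_i\Big).\tag{20}$$

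With $V=aa^T$ it follows that $a^T\tilde\Sigma a$ has covariance $2\kappa$ with $\sum(a^TX_i)^2$, whose variance is $2n$. Hence $\operatorname{Var}(a^T\tilde\Sigma a)\ge2\kappa^2/n$, and by (19), $\operatorname{Var}Z_a\ge c/n$. This proves the theorem if $k^2\le n$.

Next take the inner product of (20) with $V$ and sum over an orthonormal basis of the symmetric matrices. By symmetry in the observations,
$$E\big(X_1^T(\tilde\Sigma-\kappa I_k)X_1\big)=\kappa k(k+1)/n .$$
The mean $\kappa'=EZ_a$ does not depend on $a$, and $|\kappa-\kappa'|\le E\Delta$. Using (19) we obtain, for $n\ge C$,
$$E\big(\|X_1\|^2(Z_{X_1/\|X_1\|}-\kappa')\big)\ge k^2/(4n).$$
As $E\|X_1\|^2=k$, there is an $x\ne0$ such that, with $a=x/\|x\|$,
$$EZ_a(x,X_2,\dots,X_n)-\kappa'\ge k/(4n).$$

Now let $P=(1-1/n)N+\delta_x/n$. The events that $x$ does not occur and that it occurs exactly once each have probability at least $1/4$. The conditional means of $Z_a$ on these events differ by at least $k/(4n)$. Consequently $\operatorname{Var}Z_a\ge k^2/(128n^2)$, which proves the theorem if $k^2>n$. □

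For $n\ge C$ we have $e^{-c\sqrt n}\le n^{-3}$ and $1/n\le\varepsilon$. The estimator of Theorem 5 then belongs to the class considered in Theorem 6, and the laws of Theorem 6 lie in the neighbourhood of Theorem 5. The two variance bounds therefore agree up to a constant factor.

## APPENDIX

**Measurability.** Because normal laws have continuous marginals, $d(Q,N)$ is jointly continuous in $(\mu,\Sigma)$ and in the positions and masses of finitely many atoms of $Q$. The function $d(P_{x,t},P_x)$ is semialgebraic. It remains to show that $\rho(Q)$ and the minimizer $T(Q)$ of Theorem 1 are Borel functions of the distinct atoms $x_1,\dots,x_m$ of $Q$ and their masses, for the families of candidates in Sections 3.2 and 6.1.

Let $\psi=\sqrt Q$, and let $\mathfrak H_0$ be the span of the vectors $\sqrt{\delta_{x_i}}$. Write $\zeta=\zeta_0+\zeta_1$ with $\zeta_0\in\mathfrak H_0$ and $\zeta_1\perp\mathfrak H_0$. There are only countably many points $x$ with $\langle\zeta_1,\sqrt{\delta_x}\rangle\ne0$.

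Given a candidate $j$, we leave the masses of its measure at $x_1,\dots,x_m$ unchanged. If the rest of the measure is not finitely supported, we approximate it uniformly over strips by a finitely supported measure of the same mass, using the Glivenko–Cantelli theorem. We then move these remaining atoms slightly, so as to avoid the $x_i$ and the countable set above. Both families are defined by strict inequalities between continuous quantities. We thus obtain a candidate $j'$ whose value, norm and $e_{j'}$ are arbitrarily close to those of $j$, and for which
$$\|\psi-z_{j'}\|=\|\psi-z_j\|,\qquad\|\zeta-z_{j'}\|^2=\|\zeta_0-z_j\|^2+\|\zeta_1\|^2 .$$
It follows that $G_\psi(y,\zeta)\ge G_\psi(y,\zeta_0)+\|\zeta_1\|^2$. The minimization may therefore be restricted to $\zeta\in\mathfrak H_0\cong\mathbb R^m$, and only finitely supported candidates need be considered.

Describe such a candidate by its masses at $x_1,\dots,x_m$, its other atoms and masses and, in Section 3.2, its normal law. For a fixed description, membership of $\mathfrak J(\psi)$ is an open condition on the atoms and masses of $Q$. Moreover, $\rho_j$ and $g_j$ are continuous in these and in $(y,\zeta_0)$. Hence $\rho$ is upper semicontinuous and $G$ is jointly lower semicontinuous, so both are Borel.

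Finally, $G$ is continuous and strongly convex in $(y,\zeta_0)$. Its minimizer is thus the limit of approximate minimizers chosen from a countable dense set, and is Borel. □
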